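# An Elementary Proof of the $n^{-2/5}$ Rate of the NPMLE for Doubly Censored Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

With doubly censored current status data, the distribution $G$ of the time between two events is seen only through its running average $F_G$, at a random monitoring time with distribution $H$. Van der Laan and Jewell (2001) showed that the NPMLE of $F_G$ converges at rate $n^{-2/5}$ in $L^2(H)$ if $H$ has compact support and $\int dH(x)/x<\infty$. Their proof rests on a metric entropy bound and a general rate theorem for maximum likelihood.

We give an elementary proof under the same assumptions, and obtain the rate in mean square, uniformly in $G$. The proof cuts the likelihood ratio into level sets, which locally consist of a few intervals. The same bound gives a short treatment of smooth functionals. The efficiency theorem of van der Laan and Jewell is false as stated, and we give counterexamples. We prove efficiency for their functionals when, in addition, the density of $G$ is bounded away from zero on an interval supporting the weight function. Their $n^{-4/5}$ remainder holds if the weight also has a Lipschitz derivative.

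**Key words:** doubly censored current status data, nonparametric maximum likelihood estimator, convexity, level sets, efficiency

## 1 Introduction

In HIV partner studies, the first of two events may be known only to lie in a window, and the status of the second is recorded once, at the end of that window. Jewell, Malani and Vittinghoff (1994) take the first event to be uniform over the window, and the time between the events to be independent of both the window and the first event. Let $G$ be the distribution function of that time. Let $C\sim H$ be the length of the window, and let $\Delta$ indicate that the second event has occurred. Then

$$
\Pr(\Delta=1\mid C=x)=F_G(x)\equiv\frac{K_G(x)}{x},\qquad K_G(x)\equiv\int_0^xG(t)\,dt .
$$

We observe $n$ independent copies of $(C,\Delta)$. The NPMLE $G_n$ is any measurable maximizer of the likelihood over all distribution functions on $[0,\infty)$. Throughout we assume that

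$$
H\text{ is concentrated on }(0,b]\text{ for some }b<\infty,\qquad \Lambda\equiv b\int\frac{dH(x)}{x}<\infty . \tag{1}
$$

Van der Laan and Jewell (2001), henceforth LJ, show in their Theorem 3.1 that (1) implies $\|F_{G_n}-F_G\|_H=O_P(n^{-2/5})$, where $\|\cdot\|_H$ is the $L^2(H)$-norm. Their other asymptotic results are built on this one. They start from the entropy bound of Birman and Solomjak (1967), pass to square roots and ratios of densities, and apply Theorem 4.5 of van de Geer (1993). Gao and Wellner (2009) work out the entropy method for the related $k$-monotone densities.

Our proof uses no entropy bound, no covering of the model and no general rate theorem. Beyond binomial moments it needs two classical facts.

* *The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* (Massart, 1990). The Kolmogorov distance $D$ between the empirical and true distribution functions of $N$ independent uniform variables satisfies $\Pr(\sqrt N D>t)\le 2e^{-2t^2}$.
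* *Banach's indicatrix theorem* (Banach, 1925). The total variation of a continuous function $v$ on an interval equals $\int\#\{x:v(x)=t\}\,dt$.

The closest earlier argument known to us is that of Baraud and Birgé (2016). They use the fact that the ratio of a shape-restricted density to a simple one has level sets made of few intervals, and obtain bounds for $\rho$-estimators with logarithmic factors. Related reductions to sets appear in Kur, Dagan and Rakhlin (2019) and Compton and Li (2026). The bounded likelihood ratio we work with comes from Pfanzagl (1988). Subtracting a quadratic term instead of localizing is the offset device of Liang, Rakhlin and Sridharan (2015). What we add is a separate partition for each height of the ratio, depending only on the true density. This avoids logarithmic factors and works for every $H$ satisfying (1).

LJ also claim, in their Theorem 4.1, that smooth functionals of the NPMLE are efficient with remainder $O_P(n^{-4/5})$. That statement is false without further assumptions. We disprove it and prove a corrected version.

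Section 2 establishes one empirical process bound. Section 3 deduces the rate and consistency, and Section 4 treats smooth functionals. Section 5 comments on the assumptions.

## 2 Bounding likelihood ratios through their level sets

Rescale time so that $b=1$. Put $d\nu=dH/x$, a measure of mass $\Lambda\ge1$, and let $\lambda$ be the product of $\nu$ and counting measure on $\{0,1\}$. The density of $(C,\Delta)$ with respect to $\lambda$ is

$$
p_G(x,1)=K_G(x),\qquad p_G(x,0)=x-K_G(x).
$$

Both functions are nondecreasing, 1-Lipschitz and zero at $x=0$. The first is convex and the second is concave.

Write $p=p_G$ for the true density, $P$ for its law, $P_n$ for the empirical measure, and $Z_n=P_n-P$. A *segment* is a set $A\times\{\delta\}$, where $A\subset(0,1]$ is a possibly empty interval. Functions on a segment are regarded as functions of $x$. The symbol $\lesssim$ hides an absolute constant.

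### 2.1 The empirical measure of intervals

For a segment $I$ and $0<s\le1$, let

$$
M(I,s)=\sup\{|Z_n(A)|-sP(A):A\subset I\text{ a segment}\}\ge0 .
$$

**Lemma 2.1** *For $\gamma=1/6$ and for $\gamma=1/2$,*

$$
s\,EM(I,s)\lesssim n^{-1}\{ns^2P(I)\}^{\gamma}.
$$

**Proof.** Segments are intervals in the coordinate $C+\Delta$. By the quantile transformation we may therefore take $P$ uniform on $(0,1)$, with the supremum over all subintervals of an interval $I$.

Let $B$ be an interval of length $w$ containing $N$ observations, and let $W(B)$ be the supremum of $|Z_n(A)|$ over its subintervals. Given $N$, these observations are uniform on $B$. If $D$ is their Kolmogorov distance, then $W(B)\le|N/n-w|+2ND/n$. The DKW inequality and the binomial moments give

$$
EW(B)\lesssim(w/n)^{1/2},\qquad\text{and}\qquad EW(B)^{10}\lesssim(w/n)^5\ \text{ if }nw\ge1. \tag{2}
$$

Put $y=ns^2P(I)$. Since $M(I,s)\le W(I)$, the first bound proves the case $\gamma=1/2$. It also proves the case $\gamma=1/6$ when $y\le1$.

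If $y>1$, cut $I$ into $m=\lfloor y^{5/6}\rfloor$ cells $B$ of equal length $w$, and put $z=ns^2w=y/m$. Then $y^{1/6}\le z\le2y^{1/6}$, so $nw\ge1$ and $m\le z^5$. An interval $A$ meets at most $P(A)/w+2$ cells. Hence

$$
M(I,s)\le2sw+\sum_B\{W(B)-sw\}_+ .
$$

By (2), each summand has mean at most $EW(B)^{10}/(sw)^9\lesssim sw\,z^{-5}$. Thus $s\,EM(I,s)\lesssim s^2w=z/n\le2y^{1/6}/n$. □

### 2.2 Application to the doubly censored model

Derivatives in this subsection are right derivatives. If $f$ is convex or concave and $L$ is positive and affine, then $f'L-fL'$ is monotone, because its differential is $L\,df'$. Consequently:

$(*)$ *The ratio $f/L$ changes direction at most once. It is monotone if $L$ is tangent to $f$ at the left endpoint.*

**Lemma 2.2** *Fix $\delta\in\{0,1\}$ and $k\ge1$, and write $p$ for $p(\cdot,\delta)$. The set $\{x\in(0,1]:p(x)>0\}$ is a disjoint union of possibly empty intervals $I_0,I_1,\dots$ such that, on $I_m$,*

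(a) $p^2\le2e^{-m/k}$;

(b) *for some positive affine $L$, the total variation of $\log(p/L)$ is at most $6k^{-2}$.*

**Proof.** We may assume $\kappa\equiv p(1)>0$. Define

$$
\varphi=p\cdot p'\quad(\delta=1),\qquad\qquad\varphi=x\cdot\frac{\kappa}{\kappa+p'}\quad(\delta=0).
$$

In both cases $\varphi\le1$ is a product of two nondecreasing right-continuous factors, and it is positive exactly where $p$ is. Also $p^2\le2\varphi$, because $p\le p'$ when $\delta=1$ and $p^2\le\kappa x$ when $\delta=0$. So the intervals

$$
I_m=\{x\in(0,1]:e^{-(m+1)/k}<\varphi(x)\le e^{-m/k}\}
$$

satisfy (a).

Let $x_0=\inf I_m$, and let $L$ be the tangent to $p$ at $x_0$. Between $x_0$ and any $x\in I_m$, each factor of $\varphi$ grows by a ratio of at most $e^{1/k}\equiv1+\eta$, where $\eta^2\le3k^{-2}$. We have $|p(x)-L(x)|\le(x-x_0)|p'(x)-p'(x_0)|$. For $\delta=1$ the right side is at most

$$
\eta\,(x-x_0)p'(x_0)\le\eta\{p(x)-p(x_0)\}\le\eta^2p(x_0).
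$$

For $\delta=0$ it is at most

$$
\eta x_0\cdot\eta\{\kappa+p'(x_0)\}\le2\eta^2p(x_0),
$$

since concavity gives $\kappa x_0\le p(x_0)$ and $x_0p'(x_0)\le p(x_0)$.

Both $p$ and $L$ are at least $p(x_0)>0$ on $I_m$, so $|\log(p/L)|\le6k^{-2}$ there. By $(*)$, $\log(p/L)$ is monotone, and it vanishes at $x_0$. This proves (b). □

**Theorem 2.1** *Assume (1). There is a random variable $S_n\ge0$ with $ES_n\lesssim\Lambda^{1/5}n^{-4/5}$ such that, almost surely, for every density $q=p_{\tilde G}$ in the model and every segment $J$,*

$$
|Z_n(u1_J)|\le\tfrac14P(u^21_J)+S_n,\qquad\text{where }u=\frac{q-p}{q+p}\ \text{ and }\ 0/0=0 .
$$

**Proof.** Let $k$ run through $1,2,4,\dots$, and put $s_k=k^{-2}$. Cut $u$ into the horizontal slices

$$
v_k^\pm=\int_{s_k/4}^{s_k}1\{\pm u>t\}\,dt .
$$

Since $|u|\le1$,

$$
u=\sum_k(v_k^+-v_k^-),\qquad\sum_ks_k(v_k^++v_k^-)\le\int_0^{|u|}4t\,dt=2u^2. \tag{3}
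$$

Let $\mathcal I_k$ consist of the segments given by Lemma 2.2 for the two values of $\delta$. They partition $\{p>0\}$, which carries $P$ and, almost surely, $P_n$. Fix $k$ and $I\in\mathcal I_k$, and write $s=s_k$ and $v=v_k^\pm$.

*Step 1: the total variation of $v$ on $I$ is at most $8s$.* With $L$ as in Lemma 2.2, we have $u=\Phi(q/L,p/L)$, where $\Phi(y,z)=(y-z)/(y+z)$. The function $\Phi$ is nondecreasing in $y$ and $\frac12$-Lipschitz in $\log z$.

By $(*)$, $I$ splits into two pieces on each of which $q/L$ is monotone. Let $V$ be the variation of $\log(p/L)$ on one piece. There $u$ moves against the direction of $q/L$ by at most $V/2$ in total. Since $v$ is a monotone 1-Lipschitz function of $u$, either its upward or its downward variation is at most $V/2$. These two variations differ by at most $s$, because $0\le v\le s$. So the total variation of $v$ on the piece is at most $s+V$. Adding the two pieces gives at most $2s+6s$.

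*Step 2: reduction to intervals.* Let $N(t)$ be the number of points of $I$ where $v=t$. Since $v$ is continuous, $\int N(t)\,dt\le8s$ by Banach's theorem. Moreover, $\{v>t\}\cap I\cap J$ is a disjoint union of at most $1+N(t)$ segments. Writing $v=\int_0^s1\{v>t\}\,dt$, we get

$$
|Z_n(v1_{I\cap J})|-\tfrac s8P(v1_{I\cap J})\le M(I,s/8)\int_0^s\{1+N(t)\}\,dt\le9s\,M(I,s/8).
$$

Sum over $I$, $k$ and the two signs, and use (3). This gives the asserted inequality with

$$
S_n=18\sum_ks_k\sum_{I\in\mathcal I_k}M(I,s_k/8),
$$

which depends on neither $q$ nor $J$.

*Step 3: the mean of $S_n$.* By Lemma 2.2(a), the $m$-th segment for either $\delta$ has probability at most $\sqrt2\,e^{-m/(2k)}\nu(I_m)$. For $\gamma\in\{1/6,1/2\}$, Hölder's inequality gives

$$
\sum_{I\in\mathcal I_k}P(I)^\gamma\lesssim\Lambda^\gamma\Big(\sum_{m\ge0}e^{-m\gamma/\{2k(1-\gamma)\}}\Big)^{1-\gamma}\lesssim\Lambda^\gamma k^{1-\gamma}.
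$$

By Lemma 2.1, the $k$-th term of $S_n$ therefore has mean $\lesssim(k/n)(n\Lambda/k^5)^\gamma$. Take $\gamma=1/6$ for $k\le k_*\equiv(n\Lambda)^{1/5}$, and $\gamma=1/2$ for larger $k$. Both sums are geometric, and

$$
ES_n\lesssim\frac{k_*}{n}\Big\{\sum_{k\le k_*}(k/k_*)^{1/6}+\sum_{k>k_*}(k_*/k)^{3/2}\Big\}\lesssim\frac{k_*}{n}=\Lambda^{1/5}n^{-4/5}.\qquad\square
$$

## 3 The $L^2$-rate and uniform consistency

The following result contains Theorem 3.1 of LJ, by Markov's inequality.

**Theorem 3.1** *Assume (1). For every $G$ and every $n$,*

$$
E\|F_{G_n}-F_G\|_H^2\lesssim\Lambda^{1/5}n^{-4/5}.
$$

**Proof.** Take $q=p_{G_n}$, and put $d^2=\frac12\int u^2(p+q)\,d\lambda$. From the identity

$$
q-p=2up+u^2(p+q) \tag{4}
$$

we get $Pu=-d^2$. Clearly also $Pu^2\le2d^2$.

The model is convex, and $q>0$ at the observations. Differentiating the loglikelihood at $G_n$ in the direction of any distribution function $\tilde G$ gives

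$$
P_n(p_{\tilde G}/q)\le1. \tag{5}
$$

At the observations we also have

$$
1-\frac pq=2u-\frac{2u^2}{1+u}. \tag{6}
$$

Use (5) with $\tilde G=G$, and apply Theorem 2.1 to the two segments $(0,1]\times\{\delta\}$. This gives

$$
0\le P_n\frac{u^2}{1+u}\le P_nu=Z_nu-d^2\le2S_n-\frac{d^2}{2}. \tag{7}
$$

Hence $d^2\le4S_n$. Finally, since $1/t+1/(2-t)\ge2$ for $0<t<2$,

$$
d^2=\frac12\int(F_{G_n}-F_G)^2\Big\{\frac1{F_{G_n}+F_G}+\frac1{2-F_{G_n}-F_G}\Big\}\,dH\ge\|F_{G_n}-F_G\|_H^2.\qquad\square
$$

**Corollary 3.1** *Assume (1), that $G$ is continuous with $G(0)=0$, and that the support of $H$ contains $[0,\tau]$. Almost surely, $G_n\to G$ uniformly on $[0,\tau']$ for every $\tau'<\tau$. If $G(\tau)=1$, the convergence is uniform on $[0,\infty)$.*

**Proof.** The variable $S_n$ is a fixed convex function of $P_n$, so it is a nonnegative reverse submartingale. It converges almost surely, and the limit is zero because $ES_n\to0$. Thus the 1-Lipschitz functions $K_{G_n}$ converge to $K_G$ in $L^2(H)$, and hence pointwise on $[0,\tau]$. By convexity, their derivatives $G_n$ converge to $G$ on $(0,\tau)$. Monotonicity and the continuity of $G$ give the stated uniformity. □

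LJ state uniform convergence on all of $[0,\tau)$. This fails if $H$ is continuous with right endpoint $\tau$ and $0<G(\tau)<1$. Indeed, when the last monitoring time has $\Delta=1$, the likelihood forces $G_n=1$ between the last two monitoring times. The probability of that event tends to $F_G(\tau)>0$.

## 4 Efficiency of smooth functionals

Assume (1), and let $H$ and $G$ have Lebesgue densities $h$ and $g$. Let the weight $a$ be a Lipschitz function on $\mathbb R$ that vanishes outside $[\epsilon,\tau]$, where $0<\epsilon<\tau$ and $F_G(\epsilon)>0$. Consider

$$
\mu=\int a(1-F_G)\,dH,\qquad\mu_n=\int a(1-F_{G_n})\,dH .
$$

This is the setting of Theorem 4.1 of LJ, with $a=r_1/h$ in their notation. Compact support of $H$ is not listed in that theorem, but enters its proof through their Theorem 3.1.

Put $\ell_a(x,\delta)=a(x)\{\delta-F_G(x)\}$, and define

$$
R_n(a)=\int a(F_{G_n}-F_G)\,dH-P_n\ell_a,\qquad\text{so that}\qquad\mu_n-\mu=-P_n\ell_a-R_n(a).
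$$

The efficient influence curve of $\mu$ is $-\ell_a$ (van der Laan, Bickel and Jewell, 1997). LJ write it with the opposite sign, a slip since $\mu$ is defined through $1-F_G$. With the sign corrected, their theorem asserts that $R_n(a)=O_P(n^{-4/5})$. Part (i) below refutes the theorem with either sign.

**Proposition 4.1** *Let $H$ be uniform on $[\epsilon,\tau]=[1,2]$.*

(i) *If $G$ is uniform on $[0,1]$, there is a smooth $a$ with $P\ell_a^2>0$ for which $\mu_n\le\mu$ in every sample. Hence $\sqrt n(\mu_n-\mu)$ does not converge in law to $N(0,P\ell_a^2)$.*

(ii) *If $G$ is uniform on $[0,3]$, there is a Lipschitz $a$ for which $R_n(a)$ is not $O_P(n^{-4/5})$.*

**Proof.** Let $\phi\not\equiv0$ be smooth with compact support in $(1,2)$, and take $a=x\phi''$. Two integrations by parts give

$$
\int a(F_{G_n}-F_G)\,dH=\int\phi''(K_{G_n}-K_G)\,dx=\int\phi\,d(G_n-G). \tag{8}
$$

For (i), choose $\phi\ge0$. Then (8) equals $\int\phi\,dG_n\ge0$. Also $P\ell_a^2>0$, since $1/2\le F_G\le3/4$ on $[1,2]$.

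For (ii), suppose the contrary. The maps $a\mapsto n^{4/5}R_n(a)$ are linear and continuous from the Banach space of Lipschitz functions vanishing outside $[1,2]$ into the random variables with convergence in probability. By supposition they are pointwise bounded. The Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) makes them equicontinuous. So $R_n(a_n)=O_P(n^{-4/5})$ for every sequence $a_n$ in this space with bounded Lipschitz constants.

Take $a_n=x\phi_n''$, where $\phi_n=\omega^{-3}\phi(x)\sin\omega x$ and $\omega=n^{2/7}$. The Lipschitz constants are bounded, and (8) is $O(n^{-6/7})$. However, $\omega a_n=-x\phi(x)\sin\omega x+O(1/\omega)$ uniformly. By Lindeberg's theorem, $n^{11/14}P_n\ell_{a_n}$ has a centered normal limit with variance $\frac12\int x^2\phi^2F_G(1-F_G)\,dx>0$. Since $11/14<4/5<6/7$, this is a contradiction. □

The proof in LJ fails where it compares two linear interpolation errors using only bounds on first derivatives. The next theorem adds one assumption for each of the two counterexamples. Its proof perturbs the true $G$ in (5), and needs no interpolation on the support of $G_n$.

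**Theorem 4.1** *In the setting of this section, assume that $g\ge c>0$ almost everywhere on $[\epsilon,\tau]$. Then $E|R_n(a)|=O(n^{-3/5})$, so $\mu_n$ is asymptotically linear with influence curve $-\ell_a$ and is efficient. If also $a$ has a Lipschitz derivative on $\mathbb R$, then $E|R_n(a)|=O(n^{-4/5})$.*

**Proof.** Take $b\ge\tau$ and rescale to $b=1$. In this proof $\lesssim$ may also depend on $\epsilon$, $c$ and $\Lambda$.

Suppose first that $a'$ is Lipschitz and $a\not\equiv0$. Write $\ell=\ell_a$ and $\|a\|=\|a\|_\infty+\|a'\|_\infty+\|a''\|_\infty$. With $q$ and $u$ as in Section 3, we have $\int a(F_{G_n}-F_G)\,dH=\int\ell(q-p)\,d\lambda$. So (4) and (6) give

$$
R_n(a)=-P_n\frac{\ell p}{q}-2Z_n(\ell u)+2P_n\frac{\ell u^2}{1+u}+\int\ell u^2(p+q)\,d\lambda. \tag{9}
$$

We show that each term is $\lesssim\|a\|S_n$ in absolute value. For the last two, this follows from (7).

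For the second, write $\ell(x,\delta)=\int_0^1\partial_t\ell(t,\delta)1\{x>t\}\,dt$, where $|\partial_t\ell|\lesssim\|a\|$. For every segment $J$, Theorem 2.1 gives $|Z_n(u1_J)|\le d^2/2+S_n\le3S_n$. Integrating over $t$ gives the bound.

For the first, put $\psi=aK_G(x-K_G)/x$, so that $\ell p$ equals $\psi$ at $\delta=1$ and $-\psi$ at $\delta=0$. The function $\psi'$ is absolutely continuous and vanishes outside $[\epsilon,\tau]$. On that interval, $|\psi''|\lesssim\|a\|(1+g)\lesssim\|a\|g$ almost everywhere. Hence, for some $\rho\lesssim\|a\|$, both $G+\psi'/\rho$ and $G-\psi'/\rho$ are distribution functions. The corresponding densities of the data are $p(1\pm\ell/\rho)$. Inserting them in (5), and using (6) and (7), we get

$$
\Big|P_n\frac{\ell p}{q}\Big|\le\rho\,P_n\Big(1-\frac pq\Big)\le2\rho P_nu\le4\rho S_n .
$$

Thus $E|R_n(a)|\lesssim\|a\|n^{-4/5}$, which proves the second assertion.

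Now let $a$ be merely Lipschitz, with constant 1 without loss of generality, and put $\theta=n^{-1/5}$. The function $\operatorname{sgn}(a)(|a|-\theta)_+$ vanishes outside $[\epsilon+\theta,\tau-\theta]$. Convolve it with a smooth probability kernel scaled to $[-\theta,\theta]$. The result $a_\theta$ vanishes outside $[\epsilon,\tau]$, and satisfies $\|a-a_\theta\|_\infty\le2\theta$ and $\|a_\theta\|\lesssim1/\theta$. By linearity of $R_n$ and Theorem 3.1,

$$
E|R_n(a)|\le E|R_n(a_\theta)|+2\theta\big(E\|F_{G_n}-F_G\|_H+n^{-1/2}\big)\lesssim\theta^{-1}n^{-4/5}+\theta n^{-2/5}\lesssim n^{-3/5}.\qquad\square
$$

## 5 Discussion

The only multiscale step in the argument is the geometric sum over the heights $s_k$. The partitions are deterministic, and the estimator enters the empirical process bound only through $(*)$. No lower bound on $F_G$, $1-F_G$ or their estimates is needed.

The finiteness of $\int dH(x)/x$ is used only in Step 3 of Theorem 2.1, and it can be weakened. For $0<\alpha\le1$ we have $p/x\le(p/x)^\alpha$. So the $m$-th segment has probability at most $(2e^{-m/k})^{\alpha/2}\int_{I_m}x^{-\alpha}dH$. Theorem 3.1 therefore remains true with $\Lambda=b^\alpha\int x^{-\alpha}dH$ and a constant depending on $\alpha$. This covers every $H$ with a bounded density on $(0,b]$, including the uniform distribution, which (1) excludes.

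Proposition 4.1 shows that neither added assumption in Theorem 4.1 can simply be deleted. We do not claim that they are the weakest possible. In particular, we leave open whether efficiency holds whenever $G$ is strictly increasing on $[\epsilon,\tau]$. The failure in Proposition 4.1(i) occurs where $K_G$ is linear, a case in which convex least squares estimators are also known to behave differently (Chen and Wellner, 2016).

## References

Banach, S. (1925). Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fund. Math.* **7**, 225–236.

Baraud, Y. & Birgé, L. (2016). Rho-estimators for shape restricted density estimation. arXiv:1503.04427.

Birman, M.S. & Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73**, 295–317.

Chen, Y. & Wellner, J.A. (2016). On convex least squares estimation when the truth is linear. arXiv:1411.4626.

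Compton, S. & Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

Gao, F. & Wellner, J.A. (2009). On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. *Sci. China Ser. A* **52**, no. 7.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14–44.

Jewell, N.P., Malani, H.M. & Vittinghoff, E. (1994). Nonparametric estimation for a form of doubly censored data, with application to two problems in AIDS. *J. Amer. Statist. Assoc.* **89**, 7–18.

Kur, G., Dagan, Y. & Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

van der Laan, M.J., Bickel, P.J. & Jewell, N.P. (1997). Singly and doubly censored current status data: estimation, asymptotics and regression. *Scand. J. Statist.* **24**, 289–308.

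van der Laan, M.J. & Jewell, N.P. (2001). The NPMLE for doubly censored current status data. Division of Biostatistics, University of California, Berkeley, version of May 15, 2001.

Liang, T., Rakhlin, A. & Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory*.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19**, 137–158.

Rudin, W. (1991). *Functional analysis*, 2nd ed. New York, McGraw-Hill.
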